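# How large can the latent space be? Learning unidentified causal effects with linear deconfounding models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconfounding generative models are often given more latent dimensions than the hidden confounder has. The surplus can alter causal effects without altering the observational distribution, so the fitted family need not identify them. We study linear Gaussian models in which a $k$-dimensional confounder may affect all $m$ observed variables and $d\ge k$ latent dimensions are fitted. Consider any causal graph with Markov blankets of size at most $\Delta$ and enough proxies in general position. Take any bounded, compactly supported prior density that is bounded below around the truth. We prove that the posterior recovers every causal coefficient at rate $n^{-1/2}$ whenever $d\le m-2\Delta-2$, without rank selection or a shrinkage prior. For $d\ge m$ it is inconsistent. The first bound is sharp for a complete graph with sufficiently many pure proxies: one more dimension rules out every polynomial rate, and two more rule out consistency. In contrast, for a treatment–outcome pair with at least $2k+2$ such proxies, exact maximization of the evidence lower bound is inconsistent with a single surplus dimension.

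## 1 Causal generative models and surplus latent dimensions

A deconfounding generative model fits latent variables to observational data and then answers causal queries by intervening on the fitted model [1, 2, 3]. DeCaFlow [1] does so for a whole causal graph with one training run. Its proxy-based guarantees, which build on [4], require a proxy to be complete for the *fitted* latent variable.

The dimension of the confounder is rarely known. Almodóvar et al. [1] find experimentally that overestimating it does little harm. They attribute this to the entropy term of the evidence lower bound (ELBO), and they recommend a large latent space. Identification theory cannot justify this advice. A surplus coordinate can confound the treatment and the outcome while leaving every proxy untouched, so a perfect fit may report any effect at all.

Whether such a model works therefore depends on *which* of its perfect fits the learning rule selects. We analyze this selection for linear Gaussian models, under the assumptions of Section 3.

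- **Bayesian averaging selects the right fit** (Theorem 1). Given enough proxies, this holds on any graph for $d\le m-2\Delta-2$. On a large sparse graph, the latent space can thus be almost as large as the data vector.
- **The bound is sharp** (Theorem 2). Take a treatment, an outcome and $S>6k$ pure proxies. The rate is $n^{-1/2}$ for $k\le d\le S-2$, it is slower than every power of $n$ for $d=S-1$, and the posterior is inconsistent for $d=S$.
- **The ELBO alone does not select the right fit** (Theorem 3). On the same graph, its exact maximizer is inconsistent already for $d=k+1$.

### 1.1 Related works

**Deconfounding with latent variables.** D'Amour [5] showed that fitting a factor model need not identify causal effects. Rissanen and Marttinen [6] proved consistency of a linear causal autoencoder with a correctly specified scalar latent, and examined failures outside that setting. Raykov et al. [7] use shrinkage priors to restrain substitute confounders. Bellot [8] studies the instability of estimators that select among causal models. We ask when ordinary priors already make the correct selection.

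**Bayesian inference without identification.** In regular partially identified models, the posterior stays spread over the identified set [9]. In singular models it favors the most singular exact fits [10]. The closest precedent for Theorem 1 is the result of Rousseau and Mengersen [11] that suitable priors empty the surplus components of a mixture. Marginal likelihood exponents have been studied for reduced rank regression [12] and factor analysis [13, 14]. To our knowledge, these works do not determine where the posterior of a causal coefficient goes. That requires a comparison of all exact fits, including those far from the truth.

**Borrowed tools.** We use the sparse-minus-low-rank form of a precision matrix [15], the minors of Anderson and Rubin [16], and Shearer's inequality [17]. A log-determinant, familiar as a surrogate for rank [18], appears when we integrate out the loadings. Theorem 3 rests on a local analysis of the likelihood near a singularity, in the spirit of [19].

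## 2 Linear confounded structural causal models

Fix a directed acyclic graph $\mathcal G$ on $m$ observed variables, with at least one edge.

**Definition 1.** A *linear confounded structural causal model with $d$ latent dimensions* is
$$x=Bx+\Lambda z+u,\qquad z\sim\mathcal N(0,I_d),\qquad u\sim\mathcal N(0,\Omega).$$
Here $z$ and $u$ are independent, $\Omega$ is diagonal and positive, $\Lambda\in\mathbb R^{m\times d}$ is unrestricted, and $B_{ij}=0$ unless $j\to i$ in $\mathcal G$. We write $\eta=(B,\Omega)$ and $\theta=(\eta,\Lambda)$, and $\Sigma_\theta$ for the covariance of $x$.

The matrix $B$ carries the causal content. To compute a counterfactual, one forms the residual $(I-B)x$, replaces the intervened equation and solves again. Counterfactuals, interventional means and interventional covariances are therefore polynomial functions of $(B,\Sigma_\theta)$.

The *moral graph* $\mathcal M$ joins two observed variables if they are adjacent in $\mathcal G$ or share a child. Its maximum degree $\Delta\ge1$ is the size of the largest Markov blanket. A *pure proxy* is an isolated node of $\mathcal G$, so that it depends only on $z$ and its own noise.

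The Woodbury identity gives
$$\Theta:=\Sigma_\theta^{-1}=K-UU^\top,\tag{1}$$
where
$$K=(I-B)^\top\Omega^{-1}(I-B),\qquad U=(I-B)^\top\Omega^{-1}\Lambda\,(I+\Lambda^\top\Omega^{-1}\Lambda)^{-1/2}.$$
The matrix $K$ is supported on the diagonal and the edges of $\mathcal M$. It determines $\eta$ smoothly, by Cholesky factorization. The map $\theta\mapsto(\eta,U)$ is a diffeomorphism onto $\{K-UU^\top\succ0\}$.

## 3 Fitting with too many latent dimensions

**Assumptions.** We observe $n$ independent samples from a model $(B_0,\Omega_0,\Lambda_0)$, where $\Lambda_0\in\mathbb R^{m\times k}$ has rank $k$ and $1\le k<m$. A subscript $0$ marks true quantities. We fit $d\ge k$ dimensions, with $m,k,d$ fixed as $n\to\infty$.

Inside the fitted family, the truth is the orbit
$$\mathcal O=\{(\eta_0,[\Lambda_0\ \ 0]Q):Q\in O(d)\}.$$
Parameters range over a compact set $\mathcal P$ of valid parameters that contains a neighborhood of $\mathcal O$. The prior $\pi$ has a bounded Lebesgue density on $\mathcal P$, bounded away from zero near $\mathcal O$. Uniform and truncated Gaussian priors on a large box qualify.

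**Definition 2.** Observed nodes are *in general position* if any $k$ of the corresponding rows of $(I-B_0)^\top\Omega_0^{-1}\Lambda_0$, or equivalently of $U_0$, are linearly independent. The model has *enough proxies* if there is a set of nodes in general position, called *anchors*, consisting of either

- (a) $4k$ pure proxies, or
- (b) $4k(4\Delta+7)$ nodes at pairwise distance at least three in $\mathcal M$.

General position holds for almost every $\Lambda_0$. Option (b) needs no pure proxies. A greedy choice finds such nodes in every graph with $m\ge4k(4\Delta+7)(\Delta^2+1)$.

**Two learning rules.** If the encoder can represent the Gaussian law of $z$ given $x$, then the ELBO maximized over encoders is the log-likelihood $\ell_n(\theta)$. The first rule maximizes $\ell_n$ over $\mathcal P$. The second uses the posterior $\Pi_n(d\theta)\propto e^{\ell_n(\theta)}\pi(d\theta)$, which maximizes $\mathbb E_\nu\ell_n-\mathrm{KL}(\nu\|\pi)$ over distributions $\nu$. The second rule thus adds an entropy term for the weights.

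Neither rule can rely on identification.

**Proposition 1.** Suppose that $d-k$ is at least the number of ancestors of a node $y$, counting $y$. Then every value of the coefficients into $y$ occurs in some model with $\Sigma_\theta=\Sigma_0$. If $t\to y$ is the only edge, $d-k\ge1$ suffices.

*Proof.* By (1), it is enough to make $K-K_0$ positive semidefinite of rank at most $d-k$, and to append a factor of it to $U_0$. Choose the coefficients into $y$ freely and make the noise variances of its ancestors small. Then $K-K_0$ is supported on the ancestors and is positive definite there.

For a single edge, the coefficient is $\beta=-K_{ty}/K_{yy}$. Adding $ww^\top$ to the $(t,y)$ block of $K_0$ gives
$$\beta-\beta_0=-\frac{w_y(w_t+\beta_0w_y)}{K_{0,yy}+w_y^2},\tag{2}$$
which takes every real value. ∎

## 4 Estimation of causal queries with surplus dimensions

The posterior *learns* a quantity $F$ *at rate* $r_n$ if $\Pi_n(\|F-F_0\|>M_nr_n)\to0$ in probability for every $M_n\to\infty$. It is *consistent* for $F$ if the same holds with each fixed radius in place of $M_nr_n$. All results use the assumptions of Section 3 and are proved in the Appendix.

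### 4.1 Arbitrary causal graphs

**Theorem 1.**

1. If the model has enough proxies and $k\le d\le m-2\Delta-2$, the posterior learns $(B,\Omega,\Sigma_\theta)$ at rate $n^{-1/2}$.
2. If $d\ge m$, the supremum of the posterior density of $B$ is $O_P(1)$. Hence the posterior is inconsistent for every edge coefficient. If $d=m-1$, this supremum is $O_P((\log n)^m)$.

**Corollary 1.** Under part 1, a single posterior learns every counterfactual, interventional mean and interventional covariance at rate $n^{-1/2}$.

To see the mechanism, put $\varepsilon=n^{-1/2}$ and
$$a=\frac{m+1-d}{2}.$$
Given $\eta$, the latent variables must account for the matrix $K-\Theta_0$. Integrating out the loadings gives a feasible $\eta$ a weight of roughly $\det(\varepsilon I+K-\Theta_0)^{-a}$. Each unnecessary factor of constant strength therefore costs $\varepsilon^a$.

A counting argument shows that, at resolution $\varepsilon$, the graph offers at most about $\varepsilon^{-(\Delta+1)}$ ways to absorb each such factor. The cost wins when $a>\Delta+1$, which is the condition in part 1.

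**Remark.** The proof also shows that, under part 1, the marginal likelihood ratio against the truth has exact order $n^{-\kappa/2}$ in probability, where
$$\kappa=q+\frac{md}2+ka,\qquad q=\dim\eta=m+\#\{\text{edges of }\mathcal G\}.$$

### 4.2 The exact threshold

**Theorem 2.** Let $\mathcal G$ consist of a complete acyclic graph on $p\ge2$ nodes and $S$ pure proxies in general position, with $S>6k$ and $S\ge p+k$. Put
$$d^*=m-2\Delta-1=S-p+1.$$
For $d\ge k$, the posterior learns $B$ at some polynomial rate if and only if $d<d^*$. More precisely:

1. If $d<d^*$, it learns $B$ at rate $n^{-1/2}$.
2. If $d=d^*$, then $\Pi_n(\|B-B_0\|>\delta)=O_P(1/\log n)$ for every $\delta>0$, but no edge coefficient is learned at a rate $n^{-\gamma}$ with $\gamma>0$.
3. If $d>d^*$ and $d\ne m-1$, the posterior is inconsistent for every edge coefficient.

On these graphs, each additional proxy buys exactly one additional safe latent dimension.

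### 4.3 Maximizing the ELBO

**Theorem 3.** Let $\mathcal G$ consist of an edge $t\to y$ with coefficient $\beta$ and $S\ge2k+2$ pure proxies in general position. Let $d=k+1$. There is $\delta>0$ such that
$$\liminf_{n\to\infty}\ \Pr\big(\text{every maximizer of }\ell_n\text{ over }\mathcal P\text{ has }|\beta-\beta_0|>\delta\big)>0.$$

The ablation in [1] uses this graph, with $k=2$ and up to ten proxies. With ten proxies in general position, the linear model's posterior has the parametric rate for every $2\le d\le8$. Its exact ELBO maximizer is inconsistent at $d=3$.

## 5 Concluding remarks

A linear deconfounding model can learn causal effects that it does not identify. This happens because the causally correct fits occupy the most parameter volume, as long as the latent space stays below a graph-dependent size. The encoder's entropy gives no such guarantee.

**Limitations.** The fitted mechanisms are linear, the graph is known, every variable may load on the confounder, and the prior has compact support. We prove nothing about nonlinear flows or about the iterates of an optimizer. The results concern a fixed true model, and the required numbers of proxies are not optimized. At $d=m-1$ we exclude polynomial rates but leave consistency open.

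**Future work.** On a general graph, Theorem 1 places the loss of the parametric rate within $2\Delta+1$ of $m$. Its exact location is open. It would also be useful to know whether early stopping makes the same selection as the posterior.

## References

1. A. Almodóvar, A. Javaloy, J. Parras, S. Zazo, I. Valera. DeCaFlow: A deconfounding causal generative model. NeurIPS, 2025.
2. C. Louizos et al. Causal effect inference with deep latent-variable models. NeurIPS, 2017.
3. Y. Wang, D. Blei. The blessings of multiple causes. *JASA*, 2019.
4. W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
5. A. D'Amour. On multi-cause causal inference with unobserved confounding. arXiv:1902.10286, 2019.
6. S. Rissanen, P. Marttinen. A critical look at the consistency of causal estimation with deep latent variable models. NeurIPS, 2021.
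7. Y. Raykov, H. Luo, J. Strait, W. KhudaBukhsh. Shrinkage priors for Bayesian substitute confounders. arXiv:2606.18535, 2026.
8. A. Bellot. Two layers of instability in causal estimation. arXiv:2606.21185, 2026.
9. P. Gustafson. *Bayesian Inference for Partially Identified Models*. CRC Press, 2015.
10. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.
11. J. Rousseau, K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B*, 2011.
12. M. Aoyagi, S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 2005.
13. M. Drton, M. Plummer. A Bayesian information criterion for singular models. *JRSS B*, 2017.
14. M. Drton et al. Singular learning theory for factor analysis. Preprint, 2025.
15. V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.
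16. T. W. Anderson, H. Rubin. Statistical inference in factor analysis. Third Berkeley Symposium, 1956.
17. F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
18. M. Fazel, H. Hindi, S. Boyd. Log-det heuristic for matrix rank minimization. American Control Conference, 2003.
19. M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.*, 2009.

# Appendix

Matrix norms are operator norms. Let $\hat\Sigma$ be the sample second-moment matrix. We work on the event $\|\hat\Sigma-\Sigma_0\|\le Tn^{-1/2}$, whose probability is arbitrarily close to one, uniformly in $n$, for large $T$. Constants in $\lesssim$ and $\asymp$ may depend on $T$, the true model, $d$ and the prior. They never depend on $n$ or $\varepsilon$.

For a symmetric matrix $H$, let $D(H)=\prod_i(1+|\lambda_i(H)|)$. We use two standard facts.

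- A perturbation of bounded norm changes $D(H)$ by a bounded factor, by Weyl's inequality.
- $D(H)$ is comparable to the largest absolute minor of $H$, the empty minor being $1$. Indeed, the product of the $r$ largest singular values is the norm of the matrix of $r\times r$ minors.

## A Integrating out the loadings

Put $\varepsilon=n^{-1/2}$ and $\rho=\|\Theta-\Theta_0\|/\varepsilon$. The log-likelihood ratio against the truth is
$$-\tfrac n2\big[\operatorname{tr}((\Theta-\Theta_0)\Sigma_0)-\log\det(\Theta\Sigma_0)\big]-\tfrac n2\operatorname{tr}\big((\Theta-\Theta_0)(\hat\Sigma-\Sigma_0)\big).$$
On $\mathcal P$ the bracket is comparable to $\|\Theta-\Theta_0\|^2$, and the last term is $O(\rho)$. Therefore
$$e^{-C\rho^2}\lesssim e^{\ell_n(\theta)-\ell_n(\theta_0)}\lesssim e^{-c\rho^2}.\tag{3}$$

For a set $A$ of values of $\eta$, let $Z(A)$ be the prior integral of this ratio over $\{\eta\in A\}$, and let
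$$V_\varepsilon(A)=\pi(\eta\in A,\ \|\Theta-\Theta_0\|\le\varepsilon).$$
We omit $A$ when it is unrestricted, so that $\Pi_n(\eta\in A)=Z(A)/Z$. Splitting into dyadic ranges of $\rho$ gives
$$V_\varepsilon(A)\lesssim Z(A)\lesssim\sum_{j\ge0:\ 2^j\varepsilon\le C}e^{-c4^j}\,V_{2^j\varepsilon}(A).\tag{4}$$
All upper bounds on $V_\varepsilon$ below hold for every $0<\varepsilon\le C$.

**Lemma 1 (Volume of approximate factorizations).** Fix $r>0$. For symmetric $m\times m$ matrices $H$,
$$\operatorname{vol}\{U\in\mathbb R^{m\times d}:\|UU^\top-H\|\le r\}\lesssim D(H)^{-a}.$$
The reverse inequality holds if $H\succeq0$ and $\operatorname{rank}H\le d$. The constants depend only on $m,d,r$.

*Proof.* We use induction, lowering $m$ and $d$ together, which preserves $a$. The cases $m=0$ and $d=0$ are immediate, with a point having volume one.

Rotate so that $H$ is diagonal, with its largest entry $h$ first. The set is empty unless $H\succeq-rI$.

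If $h\le2r+1$, then $D(H)\asymp1$ and the set is bounded. In the reverse case it also contains a ball of fixed radius around an exact factor. This proves both bounds.

Otherwise, the first row $u$ of $U$ lies in the shell $\big||u|^2-h\big|\le r$, whose volume is $\asymp h^{d/2-1}$. Given $u$, split the other rows into their components $v\in\mathbb R^{m-1}$ along $u$ and a remainder $U'\in\mathbb R^{(m-1)\times(d-1)}$. Then
$$UU^\top-H=\begin{pmatrix}|u|^2-h&|u|v^\top\\ |u|v&vv^\top+U'U'^\top-H'\end{pmatrix}.$$
We need $|u||v|\le r$, which confines $v$ to volume $\asymp h^{-(m-1)/2}$. We then also need $\|U'U'^\top-H'\|\le2r$. Conversely, these three conditions, each with bound $r/4$, are sufficient. Since $h^{d/2-1-(m-1)/2}=h^{-a}$, induction finishes the proof. ∎

Define
$$L=U_0U_0^\top/\varepsilon,\qquad H(\eta)=(K-\Theta_0)/\varepsilon=L+(K-K_0)/\varepsilon.$$
Then $\Theta-\Theta_0=\varepsilon H(\eta)-UU^\top$. Rescaling $U$ by $\sqrt\varepsilon$ in Lemma 1 gives
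$$V_\varepsilon(A)\lesssim\varepsilon^{md/2}\int_AD(H(\eta))^{-a}\,\mathbf 1\{H(\eta)\succeq-I\}\,d\eta,\tag{5}$$
where $\eta$ ranges over a compact set.

For small $\varepsilon$, **the reverse of (5)** holds under two conditions: $A$ lies in a small fixed neighborhood of $\eta_0$, and each $H(\eta)$ with $\eta\in A$ is within $1/2$ of a positive semidefinite matrix of rank at most $d$. To see this, apply Lemma 1 with $r=1/2$. Every $U$ it counts has $UU^\top$ close to $U_0U_0^\top$. By compactness, the parameter is then close to $\mathcal O$, where the prior density is bounded below.

Taking $A=\{\|\eta-\eta_0\|\le c\varepsilon\}$ and using $D(L)\asymp\varepsilon^{-k}$, we obtain
$$Z\gtrsim\varepsilon^{q+md/2+ka}=\varepsilon^\kappa.\tag{6}$$

## B Counting the ways to absorb a factor

Let $\mathbb Z(\mathcal M)$ be the symmetric integer matrices supported on the diagonal and the edges of $\mathcal M$. For $R\ge1$, write $\tilde O(R^b)$ for a bound $CR^b(1+\log R)^C$.

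**Lemma 2.** Let $\mathcal M$ be a graph of maximum degree at most $\Delta$. Uniformly over all real symmetric matrices $F$,
$$\#\{E\in\mathbb Z(\mathcal M):F+E\succeq0,\ \det(I+F+E)\le R\}=\tilde O(R^{\Delta+1}).$$

*Proof.* Let $G=I+F+E\succeq I$. Let $s_i=\det G_{\le i}/\det G_{<i}\ge1$ be its Cholesky pivots. Fix powers of two $r_i$ with $r_i\le s_i<2r_i$. Since $\prod r_i\le R$, there are $\tilde O(1)$ such choices.

We build $G$ one row and column at a time. Suppose $G'=G_{<i}$ has been chosen, and let $w$ be the new column above the diagonal. The vector $v=(-G'^{-1}w,1)$ satisfies
$$s_i=v^\top Gv\ge|v|^2,$$
so $|G'^{-1}w|^2\le2r_i$.

Let $N$ be the set of earlier neighbors of $i$. Two admissible columns differ by an integer point of the ellipsoid
$$\{\xi\in\mathbb R^N:\ \xi^\top(G'^{-2})_{NN}\,\xi\le8r_i\}.$$
This ellipsoid contains the unit ball, so its number of integer points is at most a constant times its volume. We have $(G'^{-2})_{NN}\succeq((G'^{-1})_{NN})^2$. With Jacobi's identity, the volume is thus at most a constant times
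$$\frac{r_i^{|N|/2}}{\det (G'^{-1})_{NN}}=r_i^{|N|/2}\,\frac{\det G'}{\det G'_{N^cN^c}}\le r_i^{|N|/2}\prod_{j\in N}s_j.$$
The last step holds because pivots are conditional variances, which can only grow when conditioning variables are removed.

Given $w$, the diagonal entry has $O(r_i)$ possible values. Multiplying over $i$, the exponent of each $r_j$ is
$$1+\tfrac12\#\{\text{earlier neighbors of }j\}+\#\{\text{later neighbors of }j\}\le\Delta+1.$$
The product is therefore $O(R^{\Delta+1})$. ∎

Next we use the anchors to discount the $k$ true factors. Let $E$ be a real matrix supported on the diagonal and on $\mathcal M$. Let $J,J'$ be node sets of equal size. Let $P,Q$ be disjoint sets of $k$ anchors, none of which lies in or is adjacent to $J\cup J'$. Since $L$ has rank $k$, a Schur complement gives
$$\big|\det(L+E)_{P\cup J,\,Q\cup J'}\big|=|\det L_{PQ}|\,|\det E_{JJ'}|\asymp\varepsilon^{-k}|\det E_{JJ'}|.\tag{7}$$

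**Lemma 3.** Suppose the model has enough proxies. For $E\in\mathbb Z(\mathcal M)$ with $L+E\succeq0$, put $R(E)=\varepsilon^k\det(I+L+E)$. Then, uniformly in $\varepsilon$:

1. $R(E)\gtrsim1+\|E\|$.
2. For some $b<\Delta+3/2$, the number of such $E$ with $R(E)\le R$ is $O(R^b)$ for $R\ge1$.

*Proof.* Put $G=I+L+E\succeq I$. Every minor of $G$ is at most $\det G$ in absolute value.

Part 1 follows by applying (7) to $I+E$, first with $J,J'$ empty and then with $J=\{i\}$ and $J'=\{j\}$. For an entry in the support, at most one anchor is unusable in case (a), and at most two in case (b).

*Part 2, case (a).* Let $A$ be the set of $4k$ anchors. Put $R_A=\varepsilon^k\det G_{AA}$, so that $1\lesssim R_A\le R(E)$. Split $A$ into two halves. Apply (7) inside $G_{AA}$, with $P\cup Q$ equal to one half and $J=J'$ any subset of the other. Doing this for both halves gives
$$\prod_{i\in A}\max(1,|1+E_{ii}|)\lesssim R_A^2.$$
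Hence there are $\tilde O(r^2)$ choices of $E_{AA}$ with $R_A\asymp r$.

Fix one of them. The anchors are isolated, so the Schur complement of $G_{AA}$ is $I+F+E_{A^cA^c}$, where $F$ depends only on $E_{AA}$ and $\varepsilon$. This matrix dominates $I$ and has determinant $R(E)/R_A$. Lemma 2 leaves $\tilde O((R/r)^{\Delta+1})$ choices for $E_{A^cA^c}$. Summing over dyadic $r$ and using $\Delta+1\ge2$ gives $\tilde O(R^{\Delta+1})$.

*Part 2, case (b).* Split the anchors into $g=4\Delta+7$ groups of size $4k$. For each group, delete the neighbors of its members from $\mathcal M$. The group is isolated in the remaining graph. Restricting $G$ to the remaining nodes preserves $G\succeq I$ and cannot increase its determinant. By case (a), the restriction of $E$ takes $\tilde O(R^{\Delta+1})$ values.

Each node is deleted at most once, so each entry of $E$ appears in at least $g-2$ restrictions. Shearer's inequality [17] states that a finite set $\mathcal F$ of tuples satisfies $|\mathcal F|^s\le\prod_l|\mathcal F_l|$ whenever the coordinate projections $\mathcal F_l$ cover every coordinate at least $s$ times. The count is therefore $\tilde O(R^{(\Delta+1)g/(g-2)})$, and this exponent is less than $\Delta+3/2$. ∎

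## C Proof of Theorem 1

**Part 1.** Here $a\ge\Delta+3/2>b$. Given $\eta$ with $H(\eta)\succeq-I$, round $(K-K_0)/\varepsilon$ entrywise and add $(m+1)I$. This gives $E\in\mathbb Z(\mathcal M)$ with $L+E\succeq0$ and $D(H(\eta))\asymp\varepsilon^{-k}R(E)$.

The values of $\eta$ that give the same $E$ form a set of diameter $O(\varepsilon)$, and so of volume $O(\varepsilon^q)$. By Lemma 3, $\|\eta-\eta_0\|>M\varepsilon$ implies $R(E)\gtrsim M$. Thus (5) and Lemma 3 give $V_\varepsilon\lesssim\varepsilon^\kappa$ and, for all $M>0$,
$$V_\varepsilon(\|\eta-\eta_0\|>M\varepsilon)\lesssim\varepsilon^\kappa\sum_{E:\,R(E)\ge cM}R(E)^{-a}\lesssim\varepsilon^\kappa M^{b-a}.$$

Insert this in (4), with $M/2^j$ in place of $M$ at scale $2^j\varepsilon$, and divide by (6). We get
$$\Pi_n(\|\eta-\eta_0\|>M\varepsilon)\lesssim M^{b-a}\sum_je^{-c4^j}2^{j(\kappa+a-b)}\lesssim M^{b-a}.$$
The same dyadic decomposition gives $Z\asymp\varepsilon^\kappa$, and it bounds $\Pi_n(\|\Theta-\Theta_0\|>M\varepsilon)$ by the tail of a convergent series. This proves part 1. Corollary 1 follows because the queries are Lipschitz functions of $(B,\Sigma_\theta)$ on $\mathcal P$.

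**Part 2.** Here $a\le1$. Put $\mu=md/2+ma$. We claim that
$$V_\varepsilon(B\in A)\lesssim\varepsilon^\mu\operatorname{vol}(A),$$
with an extra factor $(1+|\log\varepsilon|)^m$ when $a=1$. For $a\le0$ this follows from (5) and $D(H)\lesssim\varepsilon^{-m}$.

For $a\in\{1/2,1\}$, fix $B$ and set
$$G=\Omega^{-1}-(I-B)^{-\top}\Theta_0(I-B)^{-1}+C\varepsilon I.$$
For large $C$, the condition $H\succeq-I$ implies $G\succeq\varepsilon I$. Also $(I-B)^\top G(I-B)/\varepsilon=H+O(1)$ and $\det(I-B)=1$, so $D(H)\gtrsim\varepsilon^{-m}\det G$.

The map from the diagonal of $\Omega^{-1}$ to the pivots of $G$ is triangular with unit Jacobian. Hence the integral over $\Omega$ in (5) is at most a constant times $\varepsilon^{ma}\big(\int_\varepsilon^{C'}s^{-a}ds\big)^m$. This proves the claim.

By (4), it remains to show $Z\gtrsim\varepsilon^\mu$. For small $\delta$, we have $K-\Theta_0\succ0$ on an open set around $(B_0,(1-\delta)\Omega_0)$. If $d\ge m$, apply the reverse of (5) to a small closed ball in this set.

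If $d=m-1$, start from each point of that ball and scale $\Omega$ upward. Since $U_0U_0^\top$ is singular, $K-\Theta_0$ becomes singular after a change of size $O(\delta)$. By Fubini's theorem, there is a set of volume $\gtrsim\varepsilon$ near $\eta_0$ on which $H$ is within $1/2$ of a singular positive semidefinite matrix. On this set $D(H)\lesssim\varepsilon^{-(m-1)}$. Since $a=1$, the reverse of (5) again gives $Z\gtrsim\varepsilon^\mu$. ∎

## D Proof of Theorem 2

Theorem 1 covers $d<d^*$ and $d\ge m$. It also excludes polynomial rates at $d=m-1$. In the remaining cases $3/2\le a\le p$, and $a=p$ exactly when $d=d^*$.

Write $(K-K_0)/\varepsilon=\operatorname{diag}(x)\oplus X$. Here $x\in\mathbb R^S$ belongs to the proxies, and the symmetric $p\times p$ matrix $X$ belongs to the complete graph. These are coordinates for $\eta$, with $d\eta\asymp\varepsilon^q\,dx\,dX$. The matrix $B$ depends only on $\varepsilon X$.

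**Upper bound.** In (7), let $J$ and $J'$ share a set of at most $S-2k$ proxies, and add to them the rows and the columns of any minor of $X$. Maximizing over these choices, and taking a geometric mean over sets of $S-2k$ proxies, gives
$$D(H)\gtrsim\varepsilon^{-k}D(X)\prod_{i=1}^S(1+|x_i|)^{1-2k/S}.$$
Since $a(1-2k/S)>1$, the integral over $x$ in (5) converges. For any event $A$ concerning $B$, it follows that
$$V_\varepsilon(A)\lesssim\varepsilon^\kappa\int_{A,\ \|X\|\le C/\varepsilon}D(X)^{-a}\,dX.\tag{8}$$

Order the eigenvalues of $X$ so that $|\xi_1|\ge\dots\ge|\xi_p|$. In spectral coordinates, $dX$ is proportional to $\prod_{i<j}|\xi_i-\xi_j|\,d\xi$ times Haar measure on the eigenvectors. The product is $O(\prod_i|\xi_i|^{p-i})$. With $e_i=p+1-i-a$, (4) and (8) give
$$Z\lesssim\varepsilon^\kappa J_\varepsilon,\qquad J_\varepsilon=\prod_{i=1}^p\int_0^{C/\varepsilon}(1+\xi)^{e_i-1}\,d\xi.\tag{9}$$

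**A set of wrong fits with matching mass.** Each edge coefficient has a nonzero differential as a function of $K$, and rank-one matrices span the symmetric matrices. So there is a unit vector $v\in\mathbb R^p$ such that every edge coefficient has a nonzero derivative at $K_0$ in the direction $vv^\top$.

Choose small constants $\delta_1\gg\dots\gg\delta_p$. Let $A$ be the set on which $|x_i|\le1/4$ for all $i$, the leading eigenvector of $X$ is close to $v$, and
$$\xi_i\in\begin{cases}[\delta_i/(2\varepsilon),\ \delta_i/\varepsilon]&\text{if }e_i>0,\\ [1,\ \delta_i/\varepsilon]&\text{if }e_i=0,\\ [4^{-i}/2,\ 4^{-i}]&\text{if }e_i<0.\end{cases}$$

At most $p+1-a$ eigenvalues exceed $1/4$. Since $a\le p\le S-k$, we have $p+1-a\le d-k$. Hence $H$ is within $1/2$ of a positive semidefinite matrix of rank at most $d$, and the reverse of (5) applies.

Weyl's inequality gives $D(H)\lesssim\varepsilon^{-k}D(X)$ on $A$. Also $\xi_{i+1}\le\xi_i/2$, so $\prod_{i<j}|\xi_i-\xi_j|\asymp\prod_i\xi_i^{p-i}$. Together with (9), this yields
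$$Z(A)\asymp Z\asymp\varepsilon^\kappa J_\varepsilon.$$
By the choice of $v$ and the $\delta_i$, every edge coefficient differs from its true value by $\asymp\varepsilon\xi_1$ on $A$, once $\xi_1$ exceeds a large constant.

**Conclusion.** If $a<p$, then $e_1>0$, so $\varepsilon\xi_1\ge\delta_1/2$ on $A$. Since $\Pi_n(A)\gtrsim1$, part 3 follows.

If $a=p$, then $e_1=0$ and all other $e_i$ are negative, so $J_\varepsilon\asymp\log n$. The event $\|B-B_0\|>\delta$ forces $|\xi_1|\gtrsim\delta/\varepsilon$. On this event the integral in (8) is bounded by a constant depending on $\delta$, so the event has posterior mass $O(1/\log n)$.

Finally, fix $0<\gamma<1/2$. The part of $A$ with $\varepsilon\xi_1\ge n^{-\gamma}$ contributes $\gtrsim\varepsilon^\kappa\gamma\log n$ to $Z$ for large $n$, so its posterior mass is $\gtrsim\gamma$. As $\gamma$ is arbitrary, no polynomial rate holds. This proves part 2. ∎

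## E Proof of Theorem 3

We construct local coordinates in which the model requires one coordinate $\tau$ to be positive. With probability bounded away from zero, the only nearby stationary point has $\tau<0$. The maximizer must then leave the neighborhood of the truth.

**Step 1: coordinates.** Fix a set $P$ of $k$ proxies. Rotate $U_0$ so that its $P$-block is lower triangular with positive diagonal. Let $\zeta=(E,V,h,\alpha,\tau)$, where

- $E$ is symmetric and has the support of $K$;
- $V\in\mathbb R^{m\times k}$ has a lower triangular $P$-block;
- $h\in\mathbb R^S$ vanishes on $P$;
- $\alpha$ and $\tau$ are real.

List the proxies first, followed by $t$ and $y$. Put $b=(1,\alpha)^\top$. For $\tau>0$, define a model by
$$l=\sqrt{\varepsilon\tau}\,h,\qquad w=\sqrt{\varepsilon/\tau}\,b,$$
$$U=\Big[\,U_0+\varepsilon V,\ \ \tbinom lw\,\Big],\qquad K=K_0+\varepsilon E+(0\oplus ww^\top).$$
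Then $\Phi:=(\Theta_0-\Theta)/\varepsilon$ equals
$$\Phi_\varepsilon(\zeta)=-E+U_0V^\top+VU_0^\top+\varepsilon VV^\top+\begin{pmatrix}\tau hh^\top&hb^\top\\ bh^\top&0\end{pmatrix}.$$
This expression is a polynomial, so it is also defined for $\tau\le0$ and for $\varepsilon=0$.

A *contrast* is a nonzero vector that is supported on $k+1$ proxies and is orthogonal to the columns of $U_0$. By general position, there is one contrast for each support, up to scale, and its $k+1$ entries are all nonzero. Choose $h_*$, vanishing on $P$, that is orthogonal to no contrast. Choose $\alpha_*$ with $\alpha_*(1+\beta_0\alpha_*)\ne0$. Set $\zeta_*=(0,0,h_*,\alpha_*,0)$ and $\Phi_*=\Phi_0(\zeta_*)$.

**Step 2: the derivative of $\Phi_0$ at $\zeta_*$ is injective.** Suppose it annihilates $\dot\zeta$. Pairing with two contrasts $f,g$ of disjoint supports gives $\dot\tau(f^\top h_*)(g^\top h_*)=0$, so $\dot\tau=0$. Pairing with two contrasts whose supports meet only in a proxy $i$ gives $\dot E_{ii}=0$.

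The $P\times P$ block and triangularity now give $\dot V_P=0$. The rows in $P$ then give $\dot V=0$. The off-diagonal block gives $\dot h=0$ and $\dot\alpha=0$, and the last block gives $\dot E=0$.

**Step 3: localization.** Consider any sequence of models with $\varepsilon\to0$ and $\Phi\to\Phi_*$. We show that, after rotating $U$, they eventually have the form of Step 1, with $\zeta\to\zeta_*$.

The matrix $UU^\top=U_0U_0^\top+(K-K_0)+\varepsilon\Phi$ has rank at most $k+1$. Given a proxy $i$, choose disjoint sets of proxies $P',Q',\{i\},\{i'\}$ with $|P'|=|Q'|=k$. Take the rows $P'\cup\{i,i'\}$ and the columns $Q'\cup\{i,t\}$. The Schur complement of the $P'\times Q'$ block is singular, and it equals
$$\begin{pmatrix}(K-K_0)_{ii}+o(\varepsilon)&O(\varepsilon)\\ o(\varepsilon)&\varepsilon(f^\top h_*+o(1))\end{pmatrix},$$
where $f$ is the contrast on $P'\cup\{i'\}$ with $f_{i'}=1$. Hence $(K-K_0)_{ii}=o(\varepsilon)$.

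The columns of $UU^\top$ in $P$ therefore agree with those of $U_0U_0^\top$ up to $o(\varepsilon)$. Rotate $U$ so that its $P$-block is lower triangular, with positive diagonal and zero last column. Its first $k$ columns are then $U_0+o(\varepsilon)$.

Its last column $\binom lw$ satisfies $ll^\top=o(\varepsilon)$ and $lw^\top=\varepsilon h_*(1,\alpha_*)+o(\varepsilon)$. After a change of sign, $w_t>0$. Consequently
$$h=w_tl/\varepsilon\to h_*,\qquad\alpha=w_y/w_t\to\alpha_*,\qquad\tau=\varepsilon/w_t^2\to0.$$
The $(t,y)$ block shows that the remaining entries of $E$ tend to zero.

**Step 4: no nearby stationary point.** Define $W$ by $\hat\Sigma=\Sigma_0+\varepsilon\Sigma_0W\Sigma_0$, and let $\|F\|_0^2=\operatorname{tr}(\Sigma_0F\Sigma_0F)$. Up to a term free of $\theta$,
$$-\ell_n=\tfrac14\|\Phi-W\|_0^2+O(\varepsilon)\tag{10}$$
for bounded $\Phi$ and $W$. The remainder is smooth in $(\Phi,W,\varepsilon)$.

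Substitute $\Phi=\Phi_\varepsilon(\zeta)$. By Step 2, there are a small open ball $\mathcal B$ around $\zeta_*$ and an open neighborhood $\mathcal W$ of $\Phi_*$ such that (10) has positive definite Hessian on $\mathcal B$, for all $W\in\mathcal W$ and small $\varepsilon$.

The point $\zeta_*$ with $\tau$ replaced by $\sqrt\varepsilon$ is a model in $\mathcal P$ with $\Phi=\Phi_*+o(1)$. Every maximizer has bounded $\Phi$, by (3). Comparing the two in (10) gives
$$\|\Phi-\Phi_*\|_0\le2\|W-\Phi_*\|_0+o(1).$$
By Step 3, we can therefore shrink $\mathcal W$ so that, for $W\in\mathcal W$ and large $n$, every maximizer has coordinates in $\mathcal B$ with $\tau>0$.

Choose $\zeta_-\in\mathcal B$ with $\tau<0$ and $\Phi_0(\zeta_-)\in\mathcal W$. It is a stationary point for $W=\Phi_0(\zeta_-)$ and $\varepsilon=0$. By the implicit function theorem, there is a nonempty open set $\mathcal W'\subset\mathcal W$ such that, for $W\in\mathcal W'$ and small $\varepsilon$, (10) has a stationary point in $\mathcal B$ with $\tau<0$. By strict convexity, it is the only one in $\mathcal B$.

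On the event $W\in\mathcal W'$, no maximizer is therefore stationary. But $\mathcal P$ contains a neighborhood of $\mathcal O$, and $\varepsilon E$, $\varepsilon V$ and $l$ all tend to zero. So every maximizer has $|w|\ge c$ for a fixed $c>0$.

We have $w=w_t(1,\alpha)^\top$ with $\alpha$ close to $\alpha_*$, and $K=K_0+(0\oplus ww^\top)+O(\varepsilon)$. Formula (2) then gives $|\beta-\beta_0|>\delta$ for a fixed $\delta>0$. Finally, $W$ converges in law to a Gaussian with full support on the symmetric matrices, so $\liminf_n\Pr(W\in\mathcal W')>0$. ∎
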